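# A Short Proof of the Donee Change Bounds for Private k-Nearest Neighbor Imputation

Claude

*Autonomous unpublished manuscript*

**Summary.** Clifton, Hanson, Merrill and Merrill obtain differentially private mechanisms for $k$-nearest neighbor imputation from a theorem bounding how many incomplete tuples are affected when a dataset is edited. We prove that theorem from a single identity: the tuples affected by several edits together are exactly those affected by at least one of the edits alone. The proof needs no induction and treats additions and deletions alike. Their smooth upper bounds for counts, means and variances then follow from one calculation.

## 1. Introduction

When a survey respondent skips a question, the answer is often filled in from similar respondents, called *donors*. One donor may serve many people, so adding or deleting one record can alter much of the imputed data. Any noise added for *differential privacy* (Dwork et al., 2006) has to cover this effect.

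*Smooth sensitivity* (Nissim et al., 2007) lets the noise depend on the dataset at hand, provided we can control how fast the effect of one record grows as the dataset is edited. For $k$-nearest neighbor imputation, this control is the main theorem of Clifton et al. (2022).

The apparent difficulty is that edits interact. Once one donor is deleted, another inherits its recipients, and deleting that second donor matters more than it did before. However, the theorem only asks *whether* a recipient's donors change, and this is easy to decide. Picture the smallest ball around a recipient that contains its $k$ donors. The donors stay the same precisely when no complete record in that ball is added or deleted. The ball is determined before any edit is made, so each edit can be tested separately.

### 1.1. Problem Statement and Summary of Results

Let $L_\ell(D)$ be the largest number of incomplete tuples that can be added, deleted or given different donors by $\ell$ edits to a dataset $D$. Theorem 4.6 of Clifton et al. states that

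$$L_\ell(D)<L_{\ell+1}(D),\qquad L_\ell(D)\le \ell L_1(D),\qquad L_1(D')\le L_{d(D,D')+1}(D),$$

where $d$ is the Hamming distance. We prove all three inequalities, for every $k$ and for arbitrary rankings of the donors. The whole argument is Lemma 4.4 and the proof of Theorem 4.5, and it uses only the definitions in Section 4.1.

Section 5 recovers the smooth upper bounds in their Theorems 5.1, 5.4 and 5.6 with the same constants. It also shows that the accompanying privacy corollaries need a lower bound on $\varepsilon$. Theorem numbers and comparisons refer to the manuscript version of their paper.

## 2. Related Work

### 2.1. Private Imputation

The only earlier proof of the theorem known to us is the original one. Later treatments of private imputation (Das et al., 2022; Drechsler and Bailie, 2024) consider worst-case sensitivity and privately fitted imputation models.

Clifton et al. prove the second inequality by induction along a chain of intermediate datasets. They isolate the tuples first affected at the last step, and distinguish whether that step concerns a complete or an incomplete tuple and whether it is an addition or a deletion. The third inequality takes a further three cases. Their inductive claim amounts to one inclusion in our Lemma 4.4, and their later cases use instances of the other. We get both inclusions at once, which removes the chain, the induction and these cases. Their proof of the first inequality is already immediate, and we keep it.

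### 2.2. Influence Sets and Conflict Sets

The ingredients of our argument are familiar elsewhere. The recipients of a donor are its reverse nearest neighbors, and describing these by a ball around each recipient goes back to Korn and Muthukrishnan (2000). Specifying a geometric object by the points that must be present and the points that must be absent is the viewpoint of Clarkson and Shor (1989). In Boolean terms, the datasets that give a tuple a specified donor set form a subcube, like the inputs reaching one leaf of a decision tree (see, e.g., Kothari et al., 2015). Our contribution is to show that the theorem follows directly from this description.

## 3. Background

Datasets are finite subsets of a set $T$ of possible tuples. We write $\Delta$ for symmetric difference and put $d(D,D')=|D\Delta D'|$. The *neighbors* of $D$ are the datasets $D\Delta\{t\}$ with $t\in T$. A randomized mechanism $\mathcal A$ is *$\varepsilon$-differentially private* if $\Pr[\mathcal A(D)\in B]\le e^\varepsilon\Pr[\mathcal A(D')\in B]$ for all neighbors $D,D'$ and measurable sets $B$.

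### 3.1. Smooth Sensitivity

This subsection is needed only for the applications in Section 5.

**Definition 3.1.** (Nissim et al., 2007) Let $q$ be a real-valued query and $\beta>0$. A positive function $S$ on datasets is a *$\beta$-smooth upper bound* on the local sensitivity of $q$ if, for all neighbors $D,D'$,

$$|q(D)-q(D')|\le S(D)\qquad\text{and}\qquad S(D')\le e^\beta S(D).$$

The next result is the noise calibration of Nissim et al., with the constants of Clifton et al. The proof is their argument of shifting and then rescaling.

**Theorem 3.2.** *Let $S$ be such a bound, let $\gamma\ge2$, and let $X$ have density proportional to $1/(1+|u|^\gamma)$. Then $q(D)+(S(D)/\beta)X$ is $2\beta(\gamma-1)$-differentially private.*

PROOF. Up to a constant, the log density of $\mu+e^\lambda X$ at $z$ is $h=-\lambda-\ln(1+|u|^\gamma)$, where $u=e^{-\lambda}(z-\mu)$. The weighted AM–GM inequality gives $\gamma|u|^{\gamma-1}\le 1+(\gamma-1)|u|^\gamma$. As $\gamma\ge 2$,

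$$\left|\frac{\partial h}{\partial\mu}\right|=e^{-\lambda}\frac{\gamma|u|^{\gamma-1}}{1+|u|^\gamma}\le e^{-\lambda}(\gamma-1),\qquad \left|\frac{\partial h}{\partial\lambda}\right|=\left|\frac{\gamma|u|^\gamma}{1+|u|^\gamma}-1\right|\le\gamma-1.$$

To pass from $D$ to a neighbor, first move $\mu$ by at most $S(D)=\beta e^\lambda$, and then move $\lambda$ by at most $\beta$. Each move changes $h$ by at most $\beta(\gamma-1)$. Integrating the resulting bound on the densities proves the claim. ∎

## 4. Deterministic Data Imputation

### 4.1. Theoretical Framework

We work in the model of Clifton et al. The set $T$ is the disjoint union of the *complete* tuples $T_c$ and the *incomplete* tuples $T_i$, which lack responses to a fixed set of attributes. The set $T_i$ is infinite. Write $D_c=D\cap T_c$ and $D_i=D\cap T_i$, and fix $k\ge1$.

**Definition 4.1.** An *imputation scheme* assigns a total order $f(x)$ on $T_c$ to each $x\in T_i$. For $x\in D_i$, the *donor set* $\operatorname{don}_D(x)$ consists of the first $k$ elements of $D_c$ in this order, or of all of $D_c$ if $|D_c|<k$. The responses imputed to $x$ are a fixed function of its donor set.

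**Definition 4.2.** The *donee change* of two datasets is

$$c(D,D')=(D_i\,\Delta\, D'_i)\ \cup\ \{x\in D_i\cap D'_i:\operatorname{don}_D(x)\ne\operatorname{don}_{D'}(x)\}.$$

For an integer $\ell\ge0$, put $L_\ell(D)=\max\{|c(D,D')|:d(D,D')=\ell\}$.

The set $c(D,D')$ is symmetric in its arguments. The maximum exists because $|c(D,D')|\le|D_i|+\ell$.

**Remark 4.3.** We have made three points of the original model explicit.

(a) Definition 4.2 is the donee change as Clifton et al. describe it in words in their Definition 4.4 and use it in their proofs.

(b) Their proof of strict monotonicity assumes that an unused incomplete tuple is always available. This is why $T_i$ is infinite, as it is when tuples carry arbitrary record labels.

(c) They do not specify donors when $|D_c|<k$. Since deletions can lead to such datasets, we have included them.

### 4.2. Bounding Donee Changes

**Lemma 4.4.** *For all datasets $D$ and $D'$,*

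$$c(D,D')=\bigcup_{t\in D\Delta D'}c(D,D\Delta\{t\}).\tag{1}$$

PROOF. Fix $D$ and $x\in T_i$. We exhibit a set $W\subseteq T$ such that, for every dataset $E$,

$$x\notin c(D,E)\iff E\cap W=D\cap W.\tag{2}$$

If $x\notin D$, take $W=\{x\}$. Both sides then say that $x\notin E$.

If $x\in D$, let $W$ consist of $x$ and the initial segment of $T_c$, in the order $f(x)$, ending with the $k$th donor of $x$ in $D$. If there is no $k$th donor, use all of $T_c$ as the segment. Then $D\cap W=\{x\}\cup\operatorname{don}_D(x)$. By Definition 4.1, $x$ belongs to $E$ and has these same donors exactly when $E$ contains $x$, contains these donors, and contains nothing else from the segment. This is (2).

Taking $E=D\Delta\{t\}$ in (2) shows that $x\in c(D,D\Delta\{t\})$ if and only if $t\in W$. Taking $E=D'$ shows that $x\in c(D,D')$ if and only if some $t\in D\Delta D'$ lies in $W$. Together these give (1). ∎

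**Theorem 4.5.** (Clifton et al., 2022, Theorem 4.6) *For all datasets $D,D'$ and integers $\ell\ge0$:*

(a) $L_\ell(D)<L_{\ell+1}(D)$.

(b) $L_\ell(D)\le\ell L_1(D)$.

(c) $L_1(D')\le L_{d(D,D')+1}(D)$.

PROOF. (a) Let $E$ attain $L_\ell(D)$. Adding to $E$ an incomplete tuple outside $D\cup E$ raises both $d(D,E)$ and $|c(D,E)|$ by one.

(b) If $d(D,E)=\ell$, then (1) writes $c(D,E)$ as a union of $\ell$ sets, each of size at most $L_1(D)$.

(c) Let $D'\Delta\{t\}$ attain $L_1(D')$. One of the two datasets $D'$ and $D'\Delta\{t\}$ disagrees with $D$ about whether $t$ is present. Call it $E$, so that the other is $E\Delta\{t\}$. Then $t\in E\Delta D$ and $d(D,E)\le d(D,D')+1$. By the symmetry of $c$, identity (1) for the pair $(E,D)$, and part (a),

$$L_1(D')=|c(E,E\Delta\{t\})|\le|c(E,D)|\le L_{d(D,D')+1}(D).\qquad∎$$

The following example shows that equality can hold in (b) and (c) at every distance.

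**Example 4.6.** Let $k=1$ and $n\ge1$. Let $D_c=\{y_0,\dots,y_\ell,z\}$, and let $D_i$ consist of disjoint groups $G_0,\dots,G_\ell$ of size $n$. Suppose each member of $G_j$ ranks $y_j$ first in all of $T_c$ and ranks $y_0$ ahead of $z$. Adding a complete tuple or deleting $z$ affects nobody, while deleting $y_j$ affects exactly $G_j$. Hence $L_1(D)=n$.

Now put $D'=D\setminus\{y_1,\dots,y_\ell\}$, so that $|c(D,D')|=\ell n$. In $D'$ every incomplete tuple has donor $y_0$. Deleting $y_0$ affects them all, so $L_1(D')=(\ell+1)n$. By (b) and (c), this is also the value of $L_{\ell+1}(D)$.

## 5. Differentially Private Mechanisms

For neighbors $D,D'$, Theorem 4.5 gives

$$L_1(D')\le L_2(D)\le2L_1(D).\tag{3}$$

With this inequality, Definition 3.1 can be checked directly for all the queries at once.

**Theorem 5.1.** *Let $q(D)=\sum_{x\in D}\varphi_D(x)$, where $\varphi_D(x)$ is a fixed function of the record $x$ after imputation in $D$. Suppose $M>0$ and $R\ge0$ satisfy $|\varphi_D(x)|\le M$ and $|\varphi_D(x)-\varphi_{D'}(x)|\le R$ for all $D,D'$ and $x\in D\cap D'$. Then*

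$$S(D)=M+R\,L_1(D)$$

*is a $\beta$-smooth upper bound on the local sensitivity of $q$ for every $\beta\ge\ln2$.*

PROOF. Let $D'=D\Delta\{t\}$. The term for $t$ has absolute value at most $M$. Any other term that changes belongs to a tuple in $c(D,D')$ and changes by at most $R$. So $|q(D)-q(D')|\le S(D)$, and (3) gives $S(D')\le2S(D)$. ∎

Theorem 3.2 with $\beta=\ln 2$ now yields a mechanism.

**Corollary 5.2.** *Let $\varepsilon\ge2\ln2$, and let $X$ be as in Theorem 3.2 with $\gamma=1+\varepsilon/(2\ln2)$. For $q$ and $S$ as above, $q(D)+(S(D)/\ln2)X$ is $\varepsilon$-differentially private.*

### 5.1. Counts, Means and Variances

Let $Y$ be an attribute whose observed and imputed values lie in $[a,b]$, where $0\le a<b$. Let $\chi$ be the indicator of a subpopulation, evaluated after imputation. As in the original paper, an estimate $s>0$ of the subpopulation's size and an estimate $\bar Y\in[a,b]$ of its mean are fixed parameters, with $s>1$ for the variance. Put $m=\max\{(a-\bar Y)^2,(b-\bar Y)^2\}$. Each bound of Clifton et al. is then an instance of Theorem 5.1.

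| Query | $\varphi$ | $M$ | $R$ | Their theorem |
|---|---|---|---|---|
| Count | $\chi$ | $1$ | $1$ | 5.1 |
| Mean, $\chi$ unaffected by imputation | $\chi Y/s$ | $b/s$ | $(b-a)/s$ | 5.4(a) |
| Mean, general $\chi$ | $\chi Y/s$ | $b/s$ | $b/s$ | 5.4(b) |
| Variance | $\chi(Y-\bar Y)^2/(s-1)$ | $m/(s-1)$ | $m/(s-1)$ | 5.6 |

Indeed, in every row $0\le\varphi\le M$, so $R=M$ is valid. In the second row only $Y$ can change, and it changes by at most $b-a$.

**Remark 5.3.** Corollaries 5.2, 5.5 and 5.7 of Clifton et al. are stated for all $\varepsilon>0$. However, the proof of their Theorem 3.8 uses $(\gamma-1)^{1-1/\gamma}\le\gamma-1$, which requires $\gamma\ge2$, that is, $\varepsilon\ge2\ln2$.

Some restriction is necessary. Take Example 4.6 with $\ell=1$, impute by copying from the donor, and count a response given by none of $y_0,y_1,z$. The count is zero on both $D$ and $D'$. For any $\gamma>1$, the two output densities are continuous and have ratio $(1+2n)/(1+n)$ at zero. If $\varepsilon<\ln2$, this exceeds $e^\varepsilon$ for large $n$, so privacy fails.

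We make no claim for $\ln2\le\varepsilon<2\ln2$. The value $\varepsilon=6\ln2$ reported in their experiments is covered by Corollary 5.2.

## 6. Conclusions and Future Work

Whether edits to a dataset affect an incomplete tuple depends only on whether they meet one fixed set. This makes the donee change a union over single edits. Part (b) of the theorem holds because the size of a union is at most the sum of the sizes of its parts, and part (c) because a union contains each of its parts.

The nearest neighbor rule enters these two steps only through property (2). It would be useful to know which other donor selection rules used in surveys have this property.
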